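# A WELCH-TYPE BOUND ON THE CONVERGENCE FACTOR OF THRESHOLDED LANDWEBER ITERATION WITH A BOUNDED SENSING DICTIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensing dictionary can make the iteration matrix of thresholded Landweber iteration (TLI) non-normal, so lower bounds on norms and coherences do not limit its asymptotic speed. In this paper, we bound the spectral radius itself. Consider any $M\times N$ dictionary with $N\ge 2M$ and any fixed sensing dictionary whose correlations with the atoms are polynomially bounded in $M$. For every sparsity $K$ between a constant times $\log^3M$ and $M$, we prove that the local convergence factor on some support of size $K$ is at least $\sqrt{K/M}$, up to a power of $\log M$. When $N$ is polynomial in $M$ and $K$ is at most a small multiple of $M/\log N$, the classical TLI with a random dictionary attains this order up to logarithmic factors. An example shows that the lower limit on $K$ cannot be dropped.

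## 1. INTRODUCTION

Thresholded Landweber iteration (TLI) recovers a $K$-sparse vector $x$ from $y=\Phi x\in\mathbb R^M$ by alternating a linear correction with hard thresholding [1]. Following Schnass and Vandergheynst [2], Huang, Wan, Gui and Yang [3] computed the correction with a second matrix $\Psi$, called a sensing dictionary. Under a coherence condition, they showed that the error for a 0–1 signal decays geometrically, with the cross cumulative coherence as the factor. The same freedom appears in learned algorithms. Xin et al. [4] showed that a hard thresholding network with shared weights must have this form if the sparse solutions are to be fixed points, and Liu et al. [5] designed such weights for soft thresholding.

It is natural to ask how small the convergence factor can be made. When $\Psi^\top\Phi$ has unit diagonal and is diagonally similar to a Gram matrix, Welch's argument [6] gives a lower bound of order $\sqrt{K/M}$. This covers the closed-form design of [3]. However, the theorems of [3] allow a general $\Psi$, and then the argument bounds only the norm of the iteration matrix. The asymptotic factor is its spectral radius, which can be zero when the norm is large.

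The closest results known to us do not control this spectral radius. The rank bounds of Alon [7] and Milo [8] apply to non-symmetric matrices, but concern the sizes of entries. The lower bounds of Oymak, Recht and Soltanolkotabi [9] treat random $\Phi$, with $\Psi$ a multiple of $\Phi$. The lower bound in [5] allows more general weights, but assumes that the smallest singular values of the iteration matrices are bounded below.

The purpose of this paper is to show that non-normality can improve on the order $\sqrt{K/M}$ by at most a power of $\log M$. We need only that there are at least $2M$ atoms, that the entries of $\Psi^\top\Phi$ are polynomially bounded, and that $K$ lies between a constant times $\log^3M$ and $M$. The proof builds a short chain of large non-principal minors and closes it using an expansion property. An inequality of Anari and Oveis Gharan [10] then converts the closed chain into large principal minors.

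Section 2 defines the convergence factor. Section 3 proves the lower bound, and Section 4 applies it to the iterates. Section 5 gives examples showing how sharp it is, and Section 6 concludes.

## 2. THE ITERATION AND ITS CONVERGENCE FACTOR

Let $\Phi,\Psi\in\mathbb R^{M\times N}$ have columns $\phi_i,\psi_i$, where $i\in\Omega=\{1,\ldots,N\}$. The algorithm of [3] is

$$x^{(l+1)}=H_K\left(x^{(l)}+\Psi^\top\left(y-\Phi x^{(l)}\right)\right),\tag{1}$$

where $H_K$ keeps $K$ entries of largest modulus. The classical TLI has $\Psi=\Phi$.

Put $G=\Psi^\top\Phi$ and $A=I-G$. We write $A_{U,T}$ for the submatrix with rows $U$ and columns $T$, and $A_T=A_{T,T}$. The empty determinant is $1$, the indicator vector of $T$ is $\mathbf 1_T$, and $\|\cdot\|$ is the spectral norm.

Let $y=\Phi x$, where $x$ has support $S$ of size $K$, and let $e^{(l)}=x-x^{(l)}$. The argument of $H_K$ in (1) equals $x-Ae^{(l)}$. Hence, if $e^{(l)}$ is supported on $S$ and $H_K$ keeps $S$, then

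$$e^{(l+1)}=A_Se^{(l)}.\tag{2}$$

With $\rho$ denoting the spectral radius, define

$$\rho_K=\max_{|S|=K}\rho(A_S),\qquad \beta_K=\max_{1\le|T|\le K}|\det A_T|^{1/|T|}.\tag{3}$$

We call $\rho_K$ the convergence factor. For $\Psi=\Phi$, it equals the restricted isometry constant $\delta_K$. Note also that $\max_{k\le K}\rho_k\ge\beta_K$.

The cross cumulative coherence is $\tilde\mu_1(k)=\max_{|T|=k}\max_{i\notin T}\sum_{j\in T}|G_{ij}|$. The condition used in [3] is

$$G_{ii}=1\quad(i\in\Omega),\qquad \tilde\mu_1(K)+\tilde\mu_1(K-1)<1.\tag{4}$$

Under (4), Theorem 2 of [3] gives $\|e^{(l)}\|_\infty\le\tilde\mu_1(K-1)^l$ for 0–1 signals and $x^{(0)}=0$.

## 3. A LOWER BOUND ON THE CONVERGENCE FACTOR

**Theorem 1:** There is an absolute constant $c>0$ with the following property. Assume that $N\ge2M$ and that $|\langle\psi_i,\phi_j\rangle|\le\Lambda$ for all $i,j$, where $\Lambda\ge1$. Put $L=\log_2(4M\Lambda)$. If $400L^3\le K\le M$, then

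$$\rho_K\ge\frac{c}{L^{15/2}}\sqrt{\frac KM},\qquad \beta_K\ge\frac{c}{L^{9/2}}\sqrt{\frac KM}.\tag{5}$$

Condition (4) is not assumed. When it holds, we may take $\Lambda=1$.

Deleting atoms cannot increase $\rho_K$ or $\beta_K$, so we take $N=2M$ throughout this section. Set

$$W=4M\Lambda=2^L,\qquad \delta=\frac1{12L}.$$

The assumptions give $W\ge1600L^3$, and in particular $L\ge6$. For $V\subseteq\Omega$ and $t>0$, let

$$Z_V(t)=\sum_{T\subseteq V}t^{2|T|}(\det A_T)^2.$$

The proof uses five lemmas. The first shows that it suffices to make this sum large on a small set.

**Lemma 1:** If $|V|\le K$ and $Z_V(t)\ge e^{\varepsilon K}$ with $\varepsilon>0$, then

$$\beta_K\ge\frac{\varepsilon^{1/2}}t,\qquad\rho_K\ge\frac{(\varepsilon/3)^{3/2}}{2t}.$$

**Proof:** The first bound follows from $Z_V(t)\le(1+t^2\beta_K^2)^K$.

For the second, fix $T$ with $1\le|T|=j<K$. For a $K$-set $S$, let $f(S)$ be the sum of the principal minors of order $j$ of $A_S$. This is the $j$-th elementary symmetric function of the eigenvalues, so $|f(S)|\le\binom Kj\rho_K^j$.

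For $0\le i\le j$, let $F_i$ be the average of $f(S)$ over the $K$-sets with $|S\cap T|=i$. Such sets exist because $N\ge2K$. Let $a_u$ be the average of $\det A_{T'}$ over the $j$-sets with $|T'\cap T|=u$. By symmetry,

$$F_i=\sum_{u=0}^j\binom iu\binom{K-i}{j-u}a_u.$$

For $u<j$, the coefficient of $a_u$ divided by $K-i$ is a polynomial in $i$ of degree $j-1$, so its $j$-th difference vanishes. Therefore

$$\det A_T=a_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\frac{K-j}{K-i}F_i.$$

This gives $|\det A_T|\le\binom Kj(2\rho_K)^j$, which also holds trivially for $j=0$ and $j=K$. Hence

$$Z_V(t)\le\sum_{j=0}^K\binom Kj^3(2t\rho_K)^{2j}\le\left(1+(2t\rho_K)^{2/3}\right)^{3K}.$$

Taking logarithms gives $\varepsilon\le3(2t\rho_K)^{2/3}$. ∎

Next we pass from non-principal to principal minors. Consider a list of pairs $(U_a,T_a)$ of subsets of $\Omega$ with $|U_a|=|T_a|$, where $a=1,\ldots,m$. Repeated and empty pairs are allowed. Its *size* is $\sum_a|U_a|$, and it is *balanced* if $\sum_a(\mathbf 1_{U_a}-\mathbf 1_{T_a})=0$.

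A real polynomial is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. We use the following result [10, Theorem 1.1]. If $p,q$ are multi-affine stable polynomials in $d$ variables with nonnegative coefficients $p_\kappa,q_\kappa$, and $\theta\in[0,1]^d$, then

$$\sum_\kappa p_\kappa q_\kappa\ge\prod_i\theta_i^{\theta_i}(1-\theta_i)^{1-\theta_i}\cdot\inf_{z>0}\frac{p(z)}{z^\theta}\cdot\inf_{z>0}\frac{q(z)}{z^\theta}.\tag{6}$$

The next lemma is a direct application of (6). It is similar in spirit to Rump's bound on products of entries along a cycle [11].

**Lemma 2:** Assume that a balanced list of $m$ pairs has size $s>0$, and that $\prod_a|\det A_{U_a,T_a}|\ge\Delta^s$ with $\Delta>0$. Then $V=\bigcup_aU_a$ satisfies

$$Z_V(t)\ge\left(\frac{t^2\Delta^2}{em}\right)^{s/m}\quad\text{for all }t>0.$$

**Proof:** For $i\in V$, let $\alpha_i$ be the fraction of the indices $a$ with $i\in U_a$. By balance, it is also the fraction with $i\in T_a$, and every $T_a$ lies in $V$. We have $\alpha_i\ge1/m$ and $\sum_i\alpha_i=s/m$.

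By the Cauchy–Binet formula,

$$p(u,v):=\det\left(\operatorname{diag}(u)+t^2A_V\operatorname{diag}(v)A_V^\top\right)=\sum_{\substack{U,T\subseteq V\\|U|=|T|}}t^{2|T|}(\det A_{U,T})^2\prod_{i\in V\setminus U}u_i\prod_{i\in T}v_i.$$

This polynomial is stable, since the matrix has positive definite imaginary part when all variables lie in the upper half-plane. The polynomial $q=\prod_{i\in V}(u_i+v_i)$ is also stable. Its monomials select exactly the terms with $U=T$, so the left side of (6) is $Z_V(t)$.

Give $u_i$ the exponent $1-\alpha_i$ and $v_i$ the exponent $\alpha_i$, and put

$$\eta=-\sum_i\left[\alpha_i\ln\alpha_i+(1-\alpha_i)\ln(1-\alpha_i)\right]\le\sum_i\alpha_i\ln\frac e{\alpha_i}\le\frac sm\ln(em).$$

The first factor in (6) is $e^{-2\eta}$. The infimum for $q$ is $e^\eta$, by the weighted arithmetic–geometric mean inequality. At positive arguments, $p$ is at least the geometric mean of its $m$ terms indexed by $(U_a,T_a)$, so the infimum for $p$ is at least $(t\Delta)^{2s/m}$. Multiplying the three factors proves the lemma. ∎

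It remains to construct a good balanced list of size at most $K$. Define the *soft rank* of a rectangular matrix $B$ by

$$r(B)=\min_R\left(\operatorname{rank}R+W^6\|B-R\|\right).$$

It is subadditive and at most $\operatorname{rank}B$. It is unchanged by padding with zeros, and it does not increase on passing to a submatrix. We call a set $X\subseteq\Omega$ *expanding* if

$$r(A_{Y,X\setminus Y})\ge\delta|Y|\quad\text{and}\quad r(A_{X\setminus Y,Y})\ge\delta|Y|\qquad\text{for all }Y\subset X,\ 1\le|Y|\le|X|/2.\tag{7}$$

To find such a set, we adapt the extremal choice by which expanders are found in graphs [12], with a determinant in place of the edge count.

**Lemma 3:** There is a set $X\subseteq\Omega$ of size $n\ge K/200$ such that $A_X$ has at least $n/10$ eigenvalues of modulus at least $1/2$, counted with multiplicity, and either $n\le K$ or $X$ is expanding.

**Proof:** Put $\tau=W^{-5}$. For a square matrix $B$ with singular values $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and for a set $X$, define

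$$D(B)=\det(\tau^2I+B^\top B)^{1/2}=\prod_i\sqrt{\tau^2+\sigma_i(B)^2},\qquad P(X)=-\log_WD(G_X).$$

Clearly $P(X)\le5|X|$. The matrix $G$ has at least $M$ zero singular values, and $\|G\|_F\le W/2$. Hence $P(\Omega)\ge5M-M=2N$.

*Step 1: subadditivity.* We claim that disjoint sets $Y,Y'$ satisfy

$$P(Y\cup Y')\le P(Y)+P(Y')+6r(A_{Y,Y'}).\tag{8}$$

Write $G_{Y,Y'}=-A_{Y,Y'}=R+E$, where $\operatorname{rank}R=j$ and $j+W^6\|E\|=r(A_{Y,Y'})$. Let $B$ be $G_{Y\cup Y'}$ with this block replaced by zero, and pad $R$ and $E$ with zeros.

The number $D(B)$ is the volume spanned by the columns of $\binom B{\tau I}$. The columns indexed by $Y'$ span volume $D(G_{Y'})$ and vanish on both copies of the rows $Y$. The remaining columns, restricted to those rows, span volume $D(G_Y)$. Thus $D(B)\ge D(G_Y)D(G_{Y'})$.

Next, $\sigma_{i+j}(B)\le\sigma_i(B+R)$. Each factor of $D(B)$ is at most $W$, and each factor of $D(B+R)$ is at least $\tau$. Thus $D(B)\le W^{6j}D(B+R)$.

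Finally, adding $E$ moves each singular value by at most $\|E\|$, so

$$D(B+R)\le e^{N\|E\|/\tau}D(G_{Y\cup Y'})\le W^{W^6\|E\|}D(G_{Y\cup Y'}).$$

These three inequalities give (8).

*Step 2: large cuts.* Let $\nu=\lfloor K/100\rfloor\ge K/200$ and $g(u)=u(1+\log_Wu)$. Choose $X_0$ of least size subject to $|X_0|\ge\nu$ and $P(X_0)\ge g(|X_0|)$. This is possible because $\Omega$ qualifies. Write $n_0=|X_0|$.

Suppose that $X_0$ is partitioned into $Y,Y'$, both of size at least $\nu$. Minimality and (8) give

$$r(A_{Y,Y'})>\frac{g(n_0)-g(|Y|)-g(|Y'|)}6\ge\frac{\min(|Y|,|Y'|)}{6L}=2\delta\min(|Y|,|Y'|).\tag{9}$$

*Step 3: small cuts.* If $n_0\le K$, take $X=X_0$. Otherwise start from $X=X_0$, and as long as some $Y$ violates (7), remove it from $X$. Put it into a set $Z^+$ if it violates the first inequality, and into $Z^-$ otherwise. Let $z=|Z^+|+|Z^-|$.

At every stage,

$$r(A_{Z^+,X_0\setminus Z^+})\le\delta z,\qquad r(A_{X_0\setminus Z^-,Z^-})\le\delta z.\tag{10}$$

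To see this, assign each entry of either matrix to the earliest removed piece containing its row or column index. The entries assigned to a piece $Y$ form a submatrix of the block that caused its removal, so they have soft rank at most $\delta|Y|$. Subadditivity gives (10).

Suppose that $z\ge2\nu$ occurs, and consider the first such stage. Then $z<2\nu+n_0/2\le2n_0/3$. The larger of $Z^+,Z^-$ and its complement in $X_0$ therefore both have size at least $z/2\ge\nu$, and (9) contradicts (10).

So the process stops at an expanding set $X$, with $z<2\nu\le n_0/50$. Its size exceeds $0.98K$. By (8), applied to $X$ and $Z^+\cup Z^-$, we have $P(X)\ge n_0-5z-6z$. In both cases, $P(X)\ge3n/4$, where $n=|X|$.

*Step 4: eigenvalues.* For complex $\zeta$ with $|\zeta|=\tau$, write

$$G_X-\zeta I=\left[I,\ -(\zeta/\tau)I\right]\binom{G_X}{\tau I}.$$

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $|\det(G_X-\zeta I)|\le2^{n/2}D(G_X)$. Suppose that exactly $n'$ of the eigenvalues $\lambda_i$ of $G_X$ have modulus at most $1/2$. Jensen's formula on the circle $|\zeta|=\tau$ yields

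$$W^{-5n'}2^{-n}\le\prod_i\max(\tau,|\lambda_i|)\le2^{n/2}W^{-3n/4}.$$

Hence $5n'\ge3n/4-3n/(2L)\ge n/2$. The corresponding eigenvalues $1-\lambda_i$ of $A_X$ have modulus at least $1/2$. ∎

Many large eigenvalues force a chain of large minors. This is the source of the square root in (5).

**Lemma 4:** Let $X$ be as in Lemma 3, let $1\le k\le n/10$, and put $\sigma=\frac1{18}\sqrt{k/n}$. For every $J\ge1$, there are $k$-subsets $S_0,\ldots,S_J$ of $X$ with

$$\prod_{a=1}^J|\det A_{S_{a-1},S_a}|\ge\sigma^{kJ}.$$

**Proof:** Let $C$ be the $k$-th compound matrix of $A_X$, with entries $C_{S,T}=\det A_{S,T}$. Give the arc $S\to T$ the weight $|C_{S,T}|/\sigma^k$, and give a walk the product of its arc weights.

Suppose that every closed walk has weight at most $1$. We use a standard diagonal scaling [13]. Let $\omega_S\ge1$ be the largest weight of a walk starting at $S$, including the empty walk. It is finite, and $|C_{S,T}|\omega_T/\omega_S\le\sigma^k$. Thus $C$ is similar to a matrix whose entries have modulus at most $\sigma^k$.

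The eigenvalues of $C$ are the products of $k$ eigenvalues of $A_X$ with distinct indices. So at least $\binom{\lceil n/10\rceil}k\ge(n/(10k))^k$ of them have modulus at least $2^{-k}$. Schur's inequality between the eigenvalues and the Frobenius norm gives

$$\left(\frac n{40k}\right)^k\le\binom nk^2\sigma^{2k}\le\left(\frac{en\sigma}k\right)^{2k}=\left(\frac{e^2n}{324k}\right)^k.$$

This is false, since $40e^2<324$.

Hence some closed walk has weight greater than $1$. Repeat it periodically. Averaging the logarithm of the weight over all starting positions shows that some $J$ consecutive arcs have weight at least $1$. ∎

The closed walk just found may visit far more than $K$ atoms. We therefore keep only a short segment and join its ends. The construction resembles ball growing in directed graphs [14], but uses Schur complements so that the minors stay large.

**Lemma 5:** Let $X$ be expanding, and let $S,S'\subseteq X$ have size $k$. There is a list of at most $4700L^3$ pairs, of size $s_0\le48L^2k$, such that

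$$\sum_a(\mathbf 1_{U_a}-\mathbf 1_{T_a})=\mathbf 1_S-\mathbf 1_{S'},\qquad\prod_a|\det A_{U_a,T_a}|\ge W^{-8s_0}.$$

**Proof:** Write $n=|X|$. We maintain a collection of *slots*. Each holds a pair $(U,T)$, initially empty, with $A_{U,T}$ invertible. Its *load* is $|U|$.

For a given slot, the matrix

$$B=A_X-A_{X,T}A_{U,T}^{-1}A_{U,X}$$

vanishes on the rows $U$ and the columns $T$. Its other entries satisfy

$$|B_{uv}|=\frac{|\det A_{U\cup\{u\},T\cup\{v\}}|}{|\det A_{U,T}|}.$$

Call the arc $u\to v$ *admissible* for the slot if $|B_{uv}|\ge W^{-8}$. Inserting such an arc means adding $u$ to $U$ and $v$ to $T$. This multiplies the modulus of the minor by at least $W^{-8}$.

Let $Y\subset X$ with $1\le|Y|\le n/2$, and suppose that the load is at most $\delta|Y|/4$. Let $p$ be the number of vertices of $X\setminus Y$ that receive an admissible arc from $Y$. Then $A_{Y,X\setminus Y}$ is the sum of a matrix of rank at most $\delta|Y|/4+p$ and a matrix of norm at most $NW^{-8}$. Since $NW^{-2}\le\delta/4$, condition (7) gives

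$$p\ge\delta|Y|/2.\tag{11}$$

The same bound holds for the vertices of $X\setminus Y$ that send an admissible arc into $Y$.

Define $d_0=1$ and $d_{i+1}=d_i+\lceil\delta d_i/2\rceil\le2d_i$. Let $h$ be the first index with $d_h>n/2$. Since $d_i\ge2^{i\delta/2}$ and $n/2\le2^{L-2}$, we have $h\le24L^2$. For each level $i=0,\ldots,h-1$, create $\lceil8/\delta\rceil$ forward slots and as many backward slots. There are at most $2\cdot24L^2\cdot97L\le4700L^3$ slots.

We match $S$ with $S'$ in $k$ rounds. Consider the round in which $q$ elements of each set are unmatched, and let $i_0\le h$ be the largest index with $d_{i_0}\le q$. At each level $i_0\le i<h$, select a forward slot and a backward slot of least load. Only these slots can receive an arc in this round, and each receives at most one.

Level $i$ is used only when $q<d_{i+1}\le2d_i$, and hence in fewer than $2d_i$ rounds. So the selected slots at level $i$ have load at most $2d_i/\lceil8/\delta\rceil\le\delta d_i/4$.

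Start with $d_{i_0}$ unmatched elements of $S$. Apply (11) successively to the selected forward slots, enlarging the set to sizes exactly $d_{i_0+1},\ldots,d_h$. Every vertex of the final set is reached from an unmatched element of $S$ by a walk that uses at most one admissible arc from each selected forward slot. In the same way, the backward slots give $d_h$ vertices from which an unmatched element of $S'$ is reached.

Since $d_h>n/2$, the two sets meet. We obtain a walk, possibly empty, from an unmatched $u\in S$ to an unmatched $v\in S'$, whose arcs belong to distinct slots. Insert these arcs and mark $u$ and $v$ as matched. The sum $\sum_a(\mathbf 1_{U_a}-\mathbf 1_{T_a})$ changes by $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$, and the size grows by at most $2h$. After $k$ rounds, the slots hold the required list. ∎

**Proof of Theorem 1:** Take $X$ from Lemma 3.

First suppose that $n\le K$. For $t\ge2$, Jensen's formula gives

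$$\sum_{T\subseteq X}t^{|T|}|\det A_T|\ge\max_{|\zeta|=t}|\det(I+\zeta A_X)|\ge(t/2)^{n/10}.$$

By the Cauchy–Schwarz inequality, $Z_X(t)\ge2^{-n}(t/2)^{n/5}$. For $t=2(2e)^5$, this is $e^n\ge e^{K/200}$. Lemma 1 then bounds $\rho_K$ and $\beta_K$ below by absolute constants, which implies (5).

Now suppose that $n>K$, so that $X$ is expanding. Put

$$k=\left\lfloor\frac K{400L^3}\right\rfloor\ge\frac K{800L^3},\qquad J=\lceil384L^3\rceil.$$

Take the $J$ pairs $(S_{a-1},S_a)$ from Lemma 4, and append the list from Lemma 5 with $S=S_J$ and $S'=S_0$. The combined list is balanced. It has $m\le5100L^3$ pairs, and its size $s=Jk+s_0$ satisfies

$$0.48K\le s\le(384L^3+1+48L^2)k\le K.$$

Since $\sigma\le1$, the product of the moduli of its minors is at least

$$\sigma^{Jk}\,2^{-384L^3k}\ge(\sigma/2)^{Jk}\ge(\sigma/2)^s.$$

Apply Lemma 2 with $\Delta=\sigma/2$ and $t=e\sqrt m/\Delta$. We obtain a set $V$ with $|V|\le s\le K$ and $Z_V(t)\ge e^{s/m}\ge e^{0.48K/m}$. Lemma 1 gives

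$$\beta_K\ge\frac{\sqrt{0.48}\,\Delta}{em},\qquad\rho_K\ge\frac{0.064\,\Delta}{2em^2}.$$

Finally, $n\le2M$ gives $\Delta\ge\sqrt{K/M}\big/(1440L^{3/2})$. Together with $m\le5100L^3$, this proves (5). ∎

## 4. CONVERGENCE ANALYSIS

We now show that the iterates of (1) exhibit the factor $\rho_K$.

**Theorem 2:** Let $S$ be a $K$-set with $\rho(A_S)=\rho_K$.

(a) Let $x$ be any vector with support $S$, for example $\mathbf 1_S$. If $\rho_K\ge1$, then $x$ is not an asymptotically stable fixed point of (1). If $\rho_K<1$, then $\|e^{(l)}\|_2^{1/l}\to\rho_K$ for almost every $x^{(0)}$ supported on $S$ and sufficiently close to $x$.

(b) Assume (4) and $x^{(0)}=0$. There is a signal with support $S$ and nonzero entries $\pm1$ for which

$$\|e^{(l)}\|_\infty\ge\tfrac12\rho_K^{\,l}\quad\text{for all }l\ge1.\tag{12}$$

Moreover, $\|e^{(l)}\|_2^{1/l}\to\rho_K$ for almost every signal supported on $S$ and sufficiently close to $\mathbf 1_S$.

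**Proof:** Choose $w\in\mathbb C^S$ with $w^\top A_S=\lambda w^\top$, $|\lambda|=\rho_K$ and $\|w\|_1=1$. If (2) holds at every step, then

$$\|e^{(l)}\|_\infty\ge|w^\top e^{(l)}|=\rho_K^{\,l}\,|w^\top e^{(0)}|.\tag{13}$$

With Gelfand's formula, this gives the stated limit whenever $w^\top e^{(0)}\ne0$, which excludes only a null set.

For (a), $H_K(x-Ae)$ has support $S$ for all sufficiently small $e$. If $\rho_K<1$, the powers of $A_S$ are bounded, so (2) holds at every step when $e^{(0)}$ is small and supported on $S$. If $x$ is asymptotically stable, the same is true and $e^{(l)}\to0$. Then (13) forces $\rho_K<1$.

For (b), we use the support argument of [3]. Suppose that

$$\min_{i\in S}|x_i|>\left(\tilde\mu_1(K)+\tilde\mu_1(K-1)\right)\|x\|_\infty.$$

This holds for all sign vectors on $S$, and for all vectors on $S$ near $\mathbf 1_S$. If $e$ is supported on $S$ and $\|e\|_\infty\le\|x\|_\infty$, then $|(Ae)_i|$ is at most $\tilde\mu_1(K-1)\|x\|_\infty$ on $S$ and at most $\tilde\mu_1(K)\|x\|_\infty$ elsewhere. So $H_K$ keeps $S$, and the new error satisfies the same bound. By induction, (2) holds at every step, with $e^{(0)}=x$.

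One of $\operatorname{Re}w$ and $\operatorname{Im}w$ has $\ell_1$ norm at least $1/2$. Take $x$ to be its sign vector, with $+1$ at zero entries. Then $|w^\top x|\ge1/2$, and (13) gives (12). ∎

Theorems 1 and 2 together give a converse to the convergence theorem of [3]. Assume (4), $N\ge2M$ and $400\log_2^3(4M)\le K\le M$. Then some $K$-sparse $\pm1$ signal satisfies, from the zero start and for every $l\ge1$,

$$\frac12\left(\frac{c\sqrt{K/M}}{\log_2^{15/2}(4M)}\right)^l\le\|e^{(l)}\|_\infty\le\tilde\mu_1(K-1)^l.$$

## 5. SHARPNESS EXAMPLES

Our first example is the classical TLI with a random dictionary. Its upper bound is well known, and Theorem 1 supplies the matching lower bound.

**Theorem 3:** There is an absolute constant $c_1>0$ with the following property. Fix $b>1$, and assume that $2M\le N\le M^b$ and $400\log_2^3(4M)\le K\le c_1M/\ln N$. Let $\rho_K^*$ be the infimum of $\rho_K$ over all pairs $\Phi,\Psi\in\mathbb R^{M\times N}$ with $|\langle\psi_i,\phi_j\rangle|\le1$ for all $i,j$. Then

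$$\ln\frac1{\rho_K^*}=\frac12\ln\frac MK+O_b(\ln\ln M).\tag{14}$$

If $\Phi$ has independent uniform entries $\pm M^{-1/2}$ and $\Psi=\Phi$, then $\rho_K$ satisfies the same estimate with probability at least $1-1/N$.

**Proof:** For such a random matrix and $\theta,\varepsilon\in(0,1)$, we have $\delta_K\le\theta$ with probability at least $1-\varepsilon$, provided that

$$M\ge C\theta^{-2}\left(K\ln(eN/K)+\ln(2/\varepsilon)\right),$$

where $C$ is absolute [15, Theorem 9.2]. For small enough $c_1$, this gives $\rho_K=\delta_K\le C'\sqrt{K\ln N/M}$ with probability at least $1-1/N$. The columns have unit norm, so this pair is included in the infimum. Theorem 1 with $\Lambda=1$ gives the opposite inequality, and taking logarithms proves (14). ∎

The asymptotic number of iterations per correct digit on the worst support is proportional to $1/\ln(1/\rho_K)$. Suppose, in the setting of Theorem 3, that $K\le M^{1-\gamma}$ for a fixed $\gamma>0$. Then optimizing both dictionaries reduces this number by only a factor $1+o(1)$, compared with the classical TLI on a random dictionary.

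Our second example, an elementary product construction, shows that Theorem 1 needs a lower limit on $K$. For $K\ge2$, let $\Pi$ be the cyclic shift on $K+1$ points, and put

$$G=(I-\Pi)^{\otimes(K+1)}.$$

This matrix has unit diagonal and entries in $\{0,\pm1\}$. Its order is $N=(K+1)^{K+1}$ and its rank is $M=K^{K+1}<N/2$, so it factors as $\Psi^\top\Phi$ with $M$ rows in each dictionary.

A nonzero entry of $A=I-G$ advances a nonempty set of coordinates by one step modulo $K+1$. Every directed cycle of nonzero entries therefore has length at least $K+1$. Hence every $A_S$ with $|S|=K$ is nilpotent, and $\rho_K=0$. Here $K\sim\ln M/\ln\ln M$.

## 6. CONCLUSIONS

We proved that the order $\sqrt{K/M}$ given by Welch's argument persists, up to logarithmic factors, for the spectral radius of TLI with a non-symmetric iteration matrix. The result requires $N\ge2M$, polynomially bounded correlations, and $K$ between a constant times $\log^3M$ and $M$.

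The bound is asymptotic, and its constants are far too poor to be informative at the sizes simulated in [3]. We have not determined the best power of the logarithm, or whether the dependence on $\Lambda$ can be removed. From the zero start, we cover $\pm1$ signals and almost all signals near a 0–1 signal, but not the 0–1 signal itself. Sensing dictionaries or step sizes that change between iterations are outside our model.
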